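# ECM-algorithms that coincide with EM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sexton and Swensen showed that an ECM-algorithm with orthogonal search directions converges at the rate of EM. We ask when the two algorithms produce the same iterates. The complete data follow a regular exponential family, and each CM-step updates one block of a smooth global parameterization. Coincidence is required for every starting point and every interior outcome of the E-step. We characterize the orders of the CM-steps for which it holds. It holds in every order exactly when the complete data likelihood factorizes. Every pair of complementary orthogonal search spaces, at every point, extends to such a factorization if and only if the variance function has a particular polynomial form of degree at most three. For the multinomial model we find all factorizations, for any number and size of blocks. They are built by nesting two constructions, one of which is Jacobi's elliptic coordinates.

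**Keywords:** EM algorithm, ECM algorithm, orthogonal parameters, factored likelihood, variance function, elliptic coordinates.

## 1 Introduction

The EM-algorithm of Dempster, Laird and Rubin (1977) maximizes an expected complete data log-likelihood in each iteration. The ECM-algorithm of Meng and Rubin (1993) replaces this maximization by a cycle of conditional maximization (CM-) steps. The rate of convergence then changes in general, see Meng (1994), and it may depend on the order of the steps, see van Dyk and Meng (1997). Sexton and Swensen (2000) (hereafter SS) proved that the rate does not change if the directions searched in different CM-steps are orthogonal with respect to the complete data information.

In one example of SS, a gamma model, more is true: the two CM-steps together carry out the M-step exactly. This suggests a question. Given orthogonal search directions at one parameter value, can they be continued to a parameterization in which ECM *is* EM, whatever the order of the steps? And what do such parameterizations look like?

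Two sources of coincidence are classical. The first is the mixed parameterization of an exponential family, where the estimate of the mean block does not depend on the canonical block, see Barndorff-Nielsen (1978) and Cox and Reid (1987). This gives coincidence for two steps taken in one particular order. The second is a factorized likelihood, which gives coincidence in every order. The familiar factorizations come from cuts, where one block governs a marginal distribution and the other a conditional one. See Barndorff-Nielsen (1978), Barndorff-Nielsen and Koudou (1995) and, for their use with missing data, Rubin (1974).

We show that in a regular exponential family factorization is also necessary for coincidence in every order. We then determine the regular families in which the condition of SS, for two steps and imposed at a single point, always produces a factorization. With more steps one further condition is needed, on third moments. The multinomial is such a family, and we classify all its factorizations, many of which do not come from cuts.

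When all blocks are scalar, the multinomial answer turns out to be the list of coordinate systems that Kalnins and Miller (1986) obtained for a different problem, separation of variables on a sphere. Vector blocks bring in a further construction. The algebra involved is related to the theorem of Mirandola and Zémor (2015) on linear codes in general position whose componentwise product has minimal dimension. We make no general position assumption, and we use neither result.

Section 2 contains the definitions. The results are stated and proved in section 3 and illustrated in section 4. Section 5 has some concluding remarks.

## 2 Background material

### 2.1 The EM and ECM algorithms

Throughout, the complete data follow a minimal regular exponential family of dimension $p$. Up to a term free of $\theta$ and a factor for the sample size, the log-likelihood is
$$L(\theta;y)=\theta^Ty-k(\theta),$$
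where $y$ is the canonical statistic and $\Theta=\{\theta:k(\theta)<\infty\}$ is open.

We use the following standard facts, see Barndorff-Nielsen (1978). The gradient $Dk$ is an analytic diffeomorphism from $\Theta$ onto an open convex set $\mathcal M$, the mean space. We write $\theta_m$ for the parameter with mean $m$, and $\Sigma(m)=D^2k(\theta_m)$ for the variance function. For $y\in\mathcal M$ the function $L(\cdot\,;y)$ has the unique maximizer $\theta_y$, and its upper level sets are compact subsets of $\Theta$.

The E-step replaces $y$ by its conditional expectation given the observed data. The M-step has a solution when this value of $y$ lies in $\mathcal M$, and it then returns $\theta_y$.

By a *parameterization* we mean a smooth diffeomorphism $\lambda\mapsto\theta(\lambda)$ from $\Lambda=\Lambda_1\times\dots\times\Lambda_S$ onto $\Theta$, where each $\Lambda_s\subset\mathbb R^{p_s}$ is open and connected and $p_s\ge1$. Put $\ell(\lambda;y)=L(\theta(\lambda);y)$, and let $m(\lambda)$ be the mean. The CM-step for block $s$ maximizes $\ell$ over $\lambda_s$ with the other blocks held fixed.

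An order of the blocks is called *exact* if one cycle of CM-steps returns the result of the M-step, for every starting point and every $y\in\mathcal M$. Each block is changed only once in a cycle. Thus the order $1,\dots,S$ is exact if, for all $\lambda,\hat\lambda\in\Lambda$ and all $s$, the function
$$x\mapsto \ell\big(\hat\lambda_1,\dots,\hat\lambda_{s-1},x,\lambda_{s+1},\dots,\lambda_S;\,m(\hat\lambda)\big)\tag{1}$$
has the unique maximizer $\hat\lambda_s$. In an exact order ECM and EM generate the same sequence, whatever the pattern of missing data.

A parameterization is *factorized* if $\ell(\lambda;y)=\sum_s\ell^{(s)}(\lambda_s;y)$ for some functions $\ell^{(s)}$.

### 2.2 Search spaces

Subscripts $a,b,c$ on $\ell$ denote derivatives with respect to single coordinates of $\lambda$. These derivatives are affine functions of $y$. For affine $f$ and $g$ we have $E_mf=f(m)$ and $\mathrm{cov}_m(f,g)=(Df)^T\Sigma(m)Dg$. Moreover, with expectations taken at $\lambda$,
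$$\partial_c f(m(\lambda))=E(f\ell_c),\qquad E\ell_{ab}=-E(\ell_a\ell_b).\tag{2}$$

A search vector $d$ at $\theta_m$ will be identified with its score $d^T(y-m)$. The scores at $m$ are the affine functions that vanish at $m$. The *search space* $V_s(\lambda)$ of block $s$ is the span of the $\ell_a(\lambda;\cdot)$ with $a$ in that block. The space of all scores is the direct sum of the $V_s(\lambda)$. For a set $T$ of blocks we write $V_T=\sum_{s\in T}V_s$.

Let $V_1,\dots,V_S$ be nonzero subspaces that together span the scores at $m$. We call this system *admissible* if
$$E_m(fg)=0\quad\text{for } f,g \text{ in two different spaces},\tag{3}$$
$$E_m(fgh)=0\quad\text{for } f,g,h \text{ in three different spaces}.\tag{4}$$
At a limit point of EM, (3) is the orthogonality condition of SS. Condition (4) is void when $S=2$.

## 3 Main results

### 3.1 The exact orders

We begin with an observation on the shape of the coordinate surfaces.

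**Observation 1** *Suppose $V_T(\lambda)$ depends only on $\lambda_T=(\lambda_s)_{s\in T}$. Then for every $\lambda^0$,*
$$\{m(\lambda):\lambda_T=\lambda_T^0\}=\{m\in\mathcal M: f(m)=0\text{ for all }f\in V_T(\lambda^0)\}.$$

*Proof:* Scores vanish at the mean, so the first set is contained in the second. Both are manifolds of dimension $p-\sum_{s\in T}p_s$, so the first is open in the second. It is also closed there, being a level set of a continuous function on $\mathcal M$. The second set is convex, hence connected. ∎

**Proposition 1** *The order $1,\dots,S$ is exact if and only if, for all $\lambda$,*
$$\ell_{ab}(\lambda;\cdot)\in V_s(\lambda)\quad\text{whenever $a$ is in block $s$ and $b$ is in a later block.}\tag{5}$$
*In that case the search spaces are admissible at every point.*

*Proof:* Suppose the order is exact, and let $a$ be in block $s$. Stationarity in (1) gives
$$\ell_a(\lambda;m(\lambda'))=0$$
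whenever $\lambda$ and $\lambda'$ agree in the first $s$ blocks. Let $b$ and $c$ lie in later blocks. Differentiate in coordinate $c$ of $\lambda'$, and then also in coordinate $b$ of $\lambda$. At $\lambda'=\lambda$ we get, by (2),
$$E(\ell_a\ell_c)=0,\qquad E(\ell_{ab}\ell_c)=0.\tag{6}$$
This proves (3), and by (2) also $E\ell_{ab}=0$.

Now let $a,b,c$ be in any three different blocks. Differentiating $E(\ell_a\ell_b)=0$ gives
$$E(\ell_{ac}\ell_b)+E(\ell_{bc}\ell_a)=-E(\ell_a\ell_b\ell_c).$$
This equation and its two permutations show that $E(\ell_{ab}\ell_c)$, $E(\ell_{ac}\ell_b)$ and $E(\ell_{bc}\ell_a)$ all equal $-\frac12E(\ell_a\ell_b\ell_c)$. One of them is zero by (6), so all are, and (4) holds. Thus the function $\ell_{ab}$ in (5) is a score that is uncorrelated with every $V_r$, $r\ne s$. It therefore lies in $V_s$.

Conversely, assume (5). Along a path on which only blocks later than $s$ vary, the scores of block $s$ satisfy a homogeneous linear system of differential equations, so their span is constant. Hence $V_s(\lambda)$ depends only on $\lambda_1,\dots,\lambda_s$.

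Put $y=m(\hat\lambda)$. The function (1) attains its maximum, because it is the restriction of $L(\cdot\,;y)$ to a closed subset of $\Theta$. Let $x$ be a maximizer, and let $\lambda^0$ be the corresponding argument of $\ell$. The functions in $V_s(\lambda^0)$ vanish at $y$ by stationarity. So do those in $V_r(\lambda^0)=V_r(\hat\lambda)$ for $r<s$. Observation 1 with $T=\{1,\dots,s\}$ gives $x=\hat\lambda_s$. ∎

**Proposition 2** *Suppose some order is exact. Draw an arrow from $s$ to $t$ if $s$ precedes $t$ in this order and some $\ell_{ab}$, with $a$ in block $s$ and $b$ in block $t$, is not identically zero. Then the exact orders are the orders that respect all arrows. In particular, for any parameterization the following are equivalent:*

*(i) every order is exact;*

*(ii) some order and its reverse are exact;*

*(iii) the parameterization is factorized.*

*Proof:* An order that respects the arrows satisfies (5). If an exact order reversed an arrow, the corresponding $\ell_{ab}$ would lie in $V_s\cap V_t=\{0\}$ at every point, a contradiction. Under (ii) there are therefore no arrows, and since the $\Lambda_s$ are connected this gives (iii). Clearly (iii) implies (5) for every order, and (i) implies (ii). ∎

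### 3.2 When orthogonality at one point is enough

Fix an admissible system $V_1,\dots,V_S$ at $m^0$, and put $\theta^0=\theta_{m^0}$. For a set $T$ of blocks let
$$M_T=\{m\in\mathcal M: f(m)=0\text{ for all }f\in V_r,\ r\notin T\}.$$
By (3) and a dimension count,
$$M_T=\mathcal M\cap\{m^0+\Sigma(m^0)Df: f\in V_T\}.\tag{7}$$
We write $M_s$ for $M_{\{s\}}$. We say that the system *extends* to a parameterization if it consists of the search spaces of that parameterization at $m^0$.

**Observation 2** *Up to reparameterization within the blocks, the system has at most one factorized extension, namely*
$$\theta(m_1,\dots,m_S)=\theta^0+\sum_s(\theta_{m_s}-\theta^0),\qquad m_s\in M_s.\tag{8}$$

*Proof:* In a factorized extension $V_r(\lambda)$ depends only on $\lambda_r$. Let $m(\lambda^0)=m^0$, and vary block $s$ alone, starting from $\lambda^0$. By Observation 1 the mean runs through $M_s$, and this gives a diffeomorphism from $\Lambda_s$ to $M_s$. Also $\theta(\lambda)$, the gradient of $\ell$ in $y$, is a sum of functions of single blocks. This is (8). ∎

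Existence depends on the following property of the family:

**(A)** For every $\xi\ne0$, the variance $\xi^T\Sigma(m)\xi$ is an affine function of $m$ on each set $\{m\in\mathcal M:\xi^Tm=\text{constant}\}$.

**Observation 3** *For $p\ge2$, property (A) holds if and only if*
$$\Sigma(m)=(w^Tm)\,mm^T+(Bm)m^T+m(Bm)^T+C(m)\tag{9}$$
*for a vector $w$, a matrix $B$ and an affine function $C$ with symmetric matrices as values.*

*Proof:* That (9) implies (A) is immediate. For the converse, let $P_j(x,\xi)$ be the term of degree $j$ in $x$ in the Taylor series of $\xi^T\Sigma(m^0+x)\xi$. Property (A) says that second derivatives in directions orthogonal to $\xi$ vanish, and each $P_j$ inherits this.

For fixed $\xi\ne0$, the polynomial $P_j$ therefore agrees with a linear form on the hyperplane $\xi^Tx=1$. By homogeneity it is $(\xi^Tx)^{j-1}$ times that form, for $j\geq 2$. Division with remainder in $x_1$ now shows that $(\xi^Tx)^{j-1}$ divides $\xi_1^NP_j$ in $\mathbb R[x,\xi]$ for some $N$. Since $\xi^Tx$ is irreducible for $p\ge2$, it follows that $(\xi^Tx)^{j-1}$ divides $P_j$.

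But $P_j$ is quadratic in $\xi$. Hence $P_j=0$ for $j\ge4$, $P_3=(\xi^Tx)^2w^Tx$ and $P_2=2(\xi^Tx)\xi^TBx$. The form (9) is preserved by translation, and by analyticity it holds on all of $\mathcal M$. ∎

Property (A) amounts to the vanishing, on orthogonal pairs, of the tensor of Ma, Trudinger and Wang (2005) for the transport cost $k(\theta+\delta)$. The next proof adapts the differential argument by which Kim and McCann (2010) proved the maximum principle of Loeper (2009).

**Observation 4** *Assume (A), and let $m',m''\in\mathcal M$ satisfy $(m'-m^0)^T\Sigma(m^0)^{-1}(m''-m^0)=0$. Then $\theta_{m'}+\theta_{m''}-\theta^0\in\Theta$ and*
$$k(\theta_{m'}+\theta_{m''}-\theta^0)=k(\theta_{m'})+k(\theta_{m''})-k(\theta^0).\tag{10}$$

*Proof:* We may assume $m''\ne m^0$. For $0\le\tau\le1$ let $m^\tau=m^0+\tau(m''-m^0)$, with canonical parameter $\theta^\tau$. Dots denote derivatives in $\tau$. Define
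$$F(\tau,\delta)=k(\theta^\tau+\delta)-k(\theta^\tau),\qquad u_\tau(m)=(\dot\theta^\tau)^T(m-m^\tau),$$
$$G_\tau(m)=\dot u_\tau(m)+(\dot\theta^\tau)^T\Sigma(m)\dot\theta^\tau.$$
Direct differentiation gives
$$\dot F=u_\tau(m),\qquad \ddot F=G_\tau(m),\qquad\text{at } m=Dk(\theta^\tau+\delta).\tag{11}$$

At $\delta=0$ we have $F=0$ and $D_\delta F=m^\tau$, both affine in $\tau$. So $G_\tau$ and its gradient vanish at $m^\tau$. By (A), $G_\tau$ is affine on $\{m\in\mathcal M:u_\tau(m)=0\}$, and hence it vanishes on this set. Since $\dot\theta^\tau\ne0$, the quotient $G_\tau(m)/u_\tau(m)$ extends to a smooth function of $(\tau,m)$.

Take $\delta=\theta_{m'}-\theta^0$. By (11), $\dot F$ satisfies a homogeneous linear differential equation in $\tau$ as long as $\theta^\tau+\delta\in\Theta$. Its initial value $u_0(m')$ is zero by hypothesis. So $F$ is constant on the largest interval $J\subset[0,1]$ that contains $0$ and on which $\theta^\tau+\delta\in\Theta$.

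The interval $J$ is open in $[0,1]$ because $\Theta$ is open. It is closed by Fatou's lemma, because $k(\theta^\tau+\delta)=k(\theta^\tau)+F(0,\delta)$ is bounded on $J$. Thus $J=[0,1]$, and $F(1,\delta)=F(0,\delta)$ is (10). ∎

**Observation 5** *Suppose the map (8) takes its values in $\Theta$ and satisfies*
$$k(\theta(m_1,\dots,m_S))=k(\theta^0)+\sum_s\big(k(\theta_{m_s})-k(\theta^0)\big).\tag{12}$$
*Then it is a factorized parameterization that extends $V_1,\dots,V_S$.*

*Proof:* By (8) and (12),
$$\ell(m_1,\dots,m_S;y)=\sum_sL(\theta_{m_s};y)-(S-1)L(\theta^0;y).\tag{13}$$
The scores within a block are linearly independent, since $m\mapsto\theta_m$ is an immersion. Scores of different blocks are uncorrelated, by (13) and the second identity in (2), which holds for any smooth map into $\Theta$. So (8) is a local diffeomorphism. By (7) its search spaces at $(m^0,\dots,m^0)$ are the $V_s$.

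Let $y\in\mathcal M$. Each $M_s$ is closed in $\mathcal M$, so each term of (13) attains its maximum. At a maximizer of (13) all scores vanish at $y$, so the mean is $y$. Thus (8) is onto.

If two points are mapped to $\theta_y$, both maximize (13), and they do so term by term. Replacing block $s$ of the first by block $s$ of the second gives another maximizer, which must also be mapped to $\theta_y$. By (8) the two points agree in block $s$. Thus (8) is one-to-one. ∎

We can now answer the first question of the introduction.

**Proposition 3** *For a regular exponential family with $p\ge2$ the following are equivalent.*

*(i) At every point, every pair of complementary orthogonal search spaces extends to a parameterization in which both orders are exact.*

*(ii) At every point, every admissible system extends to a parameterization in which all orders are exact.*

*(iii) The variance function has the form (9).*

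*The extension is then given by (8), and it is unique up to reparameterization within the blocks.*

*Proof:* Uniqueness follows from Proposition 2 and Observation 2, and (ii) contains (i).

Assume (i). Given $m^0$ and $\xi\ne0$, let $V_1$ be spanned by $f=\xi^T(y-m^0)$, and let $V_2$ be its orthogonal complement. The extension is factorized, and by Observation 1 the scalar $\lambda_1$ is constant on $\{m\in\mathcal M:f(m)=0\}$. On this set the first two derivatives of $\ell$ in $\lambda_1$ are fixed affine functions of $y$, the first being a nonzero multiple of $f$. By (2), $\mathrm{var}_mf$ is affine in $m$ there. This is (A), so (iii) holds.

Assume (iii), and hence (A). For $S=2$, assertion (ii) follows from (7) and Observations 4 and 5.

For general $S$, let $T$ and $U$ be disjoint nonempty sets of blocks, and let $m'\in M_T$ and $m''\in M_U$. By (3) and (7), Observation 4 applies. Write $m'\oplus m''$ for the mean at $\theta_{m'}+\theta_{m''}-\theta^0$. We claim that
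$$m'\oplus m''\in M_{T\cup U}.\tag{14}$$

Apply the case of two blocks to $V_T$ and the sum of the remaining spaces. For fixed $m''$, the set $\{m\oplus m'':m\in M_T\}$ is a coordinate surface of that factorization. By Observation 1 it is an open part of an affine subspace. It is therefore contained in its own tangent space at $m^0\oplus m''=m''$. By (7) this gives
$$m'\oplus m''=m''+\Sigma(m'')Dg\quad\text{for some }g\in V_T.$$

Let $f\in V_r$ with $r\notin T\cup U$. Since $f(m'')=0$, we get $f(m'\oplus m'')=\mathrm{cov}_{m''}(f,g)$. Both $f$ and $g$ vanish on $M_U$. So (A), applied to $f+g$ and $f-g$, shows that $\mathrm{cov}_m(f,g)$ is affine on $M_U$. It is zero at $m^0$ by (3). Its derivative at $m^0$ in the direction $\Sigma(m^0)Dh$, $h\in V_U$, is $E_{m^0}(fgh)$, which is zero by (4). Hence it vanishes on $M_U$, and (14) follows.

Adding one block at a time, (14) and Observation 4 give the hypotheses of Observation 5. This proves (ii). ∎

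By Proposition 1, a system that is not admissible has no extension with even one exact order. In the families (9), conditions (3) and (4) at a single point are thus necessary and sufficient.

Taking $w=0$ and $B$ a multiple of the identity in (9) gives the simple quadratic variance functions classified by Casalis (1996). These include the normal with known covariance matrix, independent Poisson variables, the multinomial and the negative multinomial. Related cubic variance functions are studied by Hassairi and Zarai (2006). We do not decide whether other values of $w$ and $B$ occur in regular families.

### 3.3 All solutions for the multinomial model

Consider $n\ge2$ cells with positive probabilities $\pi_1,\dots,\pi_n$, so that $L=\sum_iy_i\log\pi_i$. Here $\Sigma(m)=\mathrm{diag}(m)-mm^T$, which has the form (9). The scores at $\pi^0$ can be identified with the functions on the cells that have mean zero under $\pi^0$. Formulas (7) and (13) become
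$$\pi_i=\pi_i^0\prod_{s=1}^S\big(1+f_s(i)\big),\qquad f_s\in V_s,\quad f_s>-1.\tag{15}$$
It remains to find the admissible systems. We describe two ways of parameterizing a distribution on $q\ge2$ categories by several *pieces*.

*Orthogonal pair.* Use (15) with at most two factors. Any base distribution and any pair of orthogonal complements is allowed. The pieces are the $f_s$.

*Elliptic coordinates.* Assign distinct real numbers to the categories, labelled so that $e_1<\dots<e_q$, and put
$$\pi_i=\frac{\prod_{r=1}^{q-1}(e_i-x_r)}{\prod_{j\ne i}(e_i-e_j)},\qquad e_r<x_r<e_{r+1}.\tag{16}$$
The pieces are the $x_r$. By partial fractions, (16) says that the $x_r$ are the zeros of $\sum_i\pi_i/(z-e_i)$. For positive $\pi$ this function has one simple zero in each interval $(e_r,e_{r+1})$, so (16) is a diffeomorphism onto the open simplex. In terms of the $\sqrt{\pi_i}$ these are Jacobi's elliptic coordinates on the sphere.

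Now take a rooted tree whose leaves are the cells and whose other nodes have at least two children each. Write each cell probability as the product of the branching probabilities along its path from the root. Parameterize the branching distribution at each node in one of the two ways above, and collect all the pieces into $S$ blocks in any manner. We call the result a *tree parameterization*.

To show that there are no other solutions we need one more observation. Let $C_s$ be the set of cells at which some function in $V_s$ is nonzero.

**Observation 6** *Let $V_1,\dots,V_S$ be admissible at $\pi^0$, and suppose no $V_s$ can be split in two with the system remaining admissible. Then the pairs of blocks can be divided into three classes with the following properties.*

*(a) Nested pairs: for a suitable labelling $s,t$ of the pair, every function in $V_t$ is constant on $C_s$.*

*(b) Linked pairs: $V_s$ and $V_t$ are spanned by single functions $f$ and $g$ with $fg=\alpha f+\beta g$ and $\alpha\beta\neq0$. In particular $C_s=C_t$.*

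*(c) Partners: both spaces have dimension at least two, and $C_s=C_t$.*

*No block has more than one partner.*

*Proof:* Use the inner product $E(fg)$, and let $P_s$ be the orthogonal projection on $V_s$. For $g$ in the sum of the other spaces, define a symmetric operator on $V_s$ by $A^s_gf=P_s(gf)$. Conditions (3) and (4) give
$$fg=A^s_gf+A^t_fg\in V_s+V_t,\qquad f\in V_s,\ g\in V_t,\ s\ne t.\tag{17}$$
The operators $A^s_g$ have no common invariant subspace other than $0$ and $V_s$. Otherwise that subspace and its orthogonal complement in $V_s$ would give an admissible splitting. We refer to this property as irreducibility. Say that $t$ *acts on* $s$ if $A^s_g$ is not a scalar for some $g\in V_t$.

*At most one block acts on $s$.* Suppose $t$ does, and let $R$ be the sum of the spaces other than $V_s$ and $V_t$. Put $\mathcal G=\{A^s_g:g\in V_t\}$ and $\mathcal H=\{A^s_h:h\in R\}$. For $g\in V_t$ and $h\in R$, computing $P_s(fgh)$ by (17) gives
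$$A^s_gA^s_h=A^s_hA^s_g=A^s_{gh}\in\mathcal G+\mathcal H.$$
Let $G,G'\in\mathcal G$ and $H,H'\in\mathcal H$. Take the commutator of $GH$ with $G'$, and then the commutator of the result with $H'$. This operation annihilates $\mathcal G+\mathcal H$, so
$$[G',G]\,[H',H]=0.\tag{18}$$

If $\mathcal G$ were commutative, the eigenspaces of a non-scalar member would contradict irreducibility. So some $[G',G]$ is nonzero. The smallest $\mathcal G$-invariant subspace containing its range is also $\mathcal H$-invariant, and hence equals $V_s$. Every $[H',H]$ commutes with $\mathcal G$, and so by (18) it vanishes on this subspace. Thus $\mathcal H$ is commutative. The eigenspace argument then shows that all its members are scalars.

*If $t$ acts on $s$, then $s$ acts on $t$.* Otherwise $A^t_f$ is a scalar $\beta(f)$ for all $f\in V_s$, and (17) reads $A^s_gf=(f-\beta(f))g$. Applying this twice and projecting on $V_s$ gives
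$$A^s_{g'}A^s_gf=P_s\big((f-\beta(f))gg'\big),\qquad g,g'\in V_t.$$
This would make $\mathcal G$ commutative, which we have excluded.

Call $s$ and $t$ partners if they act on each other. Both spaces then have dimension at least two. Let $i\notin C_s$. Evaluating (17) at $i$ gives $(A^t_fg)(i)=0$ for all $f\in V_s$ and $g\in V_t$. So the nonzero subspace $\{g\in V_t:g(i)=0\}$ is invariant under these operators. No other block acts on $t$, so by irreducibility this subspace is $V_t$. Hence $C_t\subset C_s$, and by symmetry (c) holds.

If $s$ and $t$ are not partners, (17) reads $fg=\alpha(g)f+\beta(f)g$ with linear forms $\alpha$ and $\beta$. If one of the forms is zero, the pair is nested. Otherwise choose $f_0$ and $g_0$ with $\beta(f_0)\alpha(g_0)\ne0$. Then
$$(f_0-\beta(f_0))(g_0-\alpha(g_0))=\beta(f_0)\alpha(g_0),$$
so $g_0-\alpha(g_0)$ has no zero. Consequently every $f\in V_s$ equals $\beta(f)g_0/(g_0-\alpha(g_0))$. Thus $V_s$ has dimension one, and likewise $V_t$. This is (b). ∎

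**Proposition 4** *A parameterization of the multinomial model is exact in every order if and only if it is a tree parameterization, up to reparameterization within the blocks.*

*Proof:* In a tree parameterization each $\log\pi_i$ is a sum of functions of single pieces, so every order is exact.

For the converse, Propositions 1 and 2 and Observation 2 reduce the problem to showing that every admissible system at $\pi^0$ extends to a tree parameterization. We use induction on $n$, the case $n=2$ being trivial. Since pieces may be grouped freely, we can first split the spaces as far as possible. Observation 6 then applies.

Suppose that some $C=C_s$ is not the set of all cells. It has at least two elements, since scores have mean zero. We claim that each $V_t$ either vanishes outside $C$ or consists of functions that are constant on $C$. By Observation 6 the only case to check is that in which the functions of $V_s$ are constant on $C_t$. If one of these constants is nonzero, then $C_t\subset C$. If all are zero, then $V_t$ vanishes on $C$. This proves the claim.

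The scores that vanish outside $C$ and the scores that are constant on $C$ are orthogonal complements. The spaces of the first kind therefore form an admissible system for the conditional distribution on $C$. Those of the second kind form one for the distribution in which $C$ is merged into a single cell. Both distributions have fewer than $n$ cells, so both systems extend to tree parameterizations. Attaching the first tree to the merged leaf of the second gives the required extension.

Suppose instead that every $C_s$ contains all cells. Then no pair is nested, since a constant score is zero. If $S\le2$, the system extends to an orthogonal pair.

Let $S\ge3$. A block with a partner would be linked to every third block, which its dimension forbids. So all pairs are linked, $S=n-1$, and each $V_s$ is spanned by a function $f_s$ without zeros. Put $e=1/f_1$. The relation $f_1f_s=\alpha f_1+\beta f_s$ gives $1/f_s=(1-\beta e)/\alpha$. Hence every $V_s$ is spanned by $1/(e-x_s)$ for some number $x_s$, with $x_1=0$.

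These functions and the constants span all functions on the cells. Therefore the $e_i$ are distinct, and so are the $x_s$. Since $Ef_s=0$, the $x_s$ are the $n-1$ zeros of $\sum_i\pi_i^0/(z-e_i)$. The score of $x_s$ in (16) is $-1/(e-x_s)$. After relabelling, the system therefore extends to elliptic coordinates. ∎

## 4 Examples

The first example shows the role of the order. The other two give factorizations that do not come from a cut in a single observation. In a cut, the scores of the marginal block are functions of a statistic that merges some cells, so they cannot separate all the cells.

**Example 1: The gamma model.**
Let $\nu$ be the mean and $\alpha$ the shape, and let $y_1$ and $y_2$ be the averages of the observations and of their logarithms. Then
$$\ell=\alpha y_2-\alpha y_1/\nu+\alpha\log(\alpha/\nu)-\log\Gamma(\alpha),$$
and $\ell_{\nu\alpha}=(y_1-\nu)/\nu^2=\ell_\nu/\alpha$. By Proposition 1 the order $(\nu,\alpha)$ is exact, as SS observed. By Proposition 2 the reverse order is not exact, although by the result of SS it converges at the rate of EM.

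**Example 2: A trinomial model.**
With $e=(-1,0,1)$, formula (16) gives
$$\pi=\Big(\tfrac12(1+x_1)(1+x_2),\ -x_1x_2,\ \tfrac12(1-x_1)(1-x_2)\Big),\qquad -1<x_1<0<x_2<1.$$
Let $y_1,y_2,y_3$ be the cell proportions from the E-step. The two CM-steps return the negative and the positive root of
$$x^2+(y_3-y_1)x-y_2=0,$$
each without reference to the other parameter. Both scores take three distinct values, so neither parameter is the marginal block of a cut.

**Example 3: A two-way table.**
In an $I\times J$ table, main effects and interactions are orthogonal at the uniform distribution. By (15), every positive table of probabilities has a unique representation
$$\pi_{ij}=\frac1{IJ}(1+a_i+b_j)(1+c_{ij})$$
with both factors positive, where $a$, $b$ and all rows and columns of $c$ sum to zero. For any pattern of partial classification, the ECM-algorithm with blocks $(a,b)$ and $c$ is the EM-algorithm, in either order. For $I,J\ge3$ both search spaces separate the cells, so this is not a cut.

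The row and column effects cannot be given separate steps. Take nonzero centred functions $f$ of the row and $g$ of the column. Then $h=fg$ is an interaction, and $E(fgh)=Ef^2\,Eg^2>0$. The three search spaces satisfy the condition of SS at the uniform distribution, but they violate (4). No extension of them is exact in any order.

## 5 Concluding remarks

Orthogonal search directions make the ECM and EM mappings agree to first order at the limit point. In regular families with variance function (9), orthogonality and the third moment condition (4) at one point determine an essentially unique parameterization in which the two mappings agree everywhere and in every order. In every other regular family with $p\geq2$, this fails already for some pair of orthogonal search spaces.

Our notion of exactness covers all starting points and all E-step outcomes in $\mathcal M$. For one fixed pattern of missing data, weaker conditions may suffice. Parameterizations that are exact in only some orders are characterized by Proposition 1, but we have not listed them. Curved exponential families, such as the hidden Markov model considered by SS, are not covered.
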